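\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Bm}{\mathbf{B}}
\newcommand{\Dm}{\mathbf{D}}
\newcommand{\Gm}{\mathbf{G}}
\newcommand{\Sm}{\mathbf{S}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\gammav}{\boldsymbol{\gamma}}
\newcommand{\deltav}{\boldsymbol{\delta}}
\newcommand{\muv}{\boldsymbol{\mu}}
\newcommand{\transp}{\mathsf{T}}

\begin{document}

\title{Shadow Queues: A One-Slot Drift Proof of the Lookahead Guarantee for Adaptive Video Streaming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the drift-plus-penalty policy of Bethanabhotla, Caire and Neely for streaming video to many users of a wireless network. Their main theorem says that, on an arbitrary sample path, the policy with parameter $V$ comes within $O(1/V)$ of the utility of an oracle that sees $T$ slots ahead, with $O(V)$ average backlog. We give a simpler proof under the assumptions of the original one. Chunk sizes, rates and qualities are bounded, and the utilities are concave, continuous and non-decreasing on the closed quality range. The utility bound needs the oracle's problems to be feasible, and the backlog bound needs a uniform slack in the constraints. Our Lyapunov function is the squared distance between the actual queues and {\em shadow queues} driven by the oracle. A single one-slot inequality, summed once, then yields both bounds, and the usual multi-slot drift analysis disappears. The same inequality gives an $O(1/V)$ utility gap against any non-causal schedule whose request and virtual queues have finite average backlog.
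\end{abstract}

\section{Introduction}

On-demand video places a heavy load on wireless networks. In adaptive streaming, each user fetches its file chunk by chunk and chooses the quality of every chunk, while the network decides whom to serve. The WiFlix scheme of Bethanabhotla, Caire and Neely \cite{wiflix} coordinates these decisions by a drift-plus-penalty (DPP) policy. Since users move and chunk sizes fluctuate, its guarantee \cite[Theorem 1]{wiflix} is stated for an arbitrary sample path. The benchmark is an oracle that optimizes each frame of $T$ slots with full knowledge of that frame. This paper gives a short proof of that guarantee.

\subsection{Motivation and related work}

The lookahead benchmark comes from Neely's universal scheduling theory \cite{universal}, \cite[Sec.~4.9]{book}, whose $T$-slot drift argument is the simplest earlier proof known to us. The argument is applied to video streaming in \cite{helpers,wiflix} and to adversarial networks in \cite{liang}. It starts from the one-slot drift of the squared norm of the queue vector. The difficulty is that the oracle satisfies its constraints only on average over a frame, while the backlogs that weight those constraints change in every slot. One therefore replaces the backlogs by their values at the start of the frame, adds up the resulting errors to get a $T$-slot drift bound, and sums over frames. To bound the average backlog, one then converts the frame-start values back to per-slot values.

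We avoid these steps by changing the Lyapunov function. The ingredients are classical. Potentials that compare an online state with an offline state are a basic tool of competitive analysis \cite{sleator}. The squared distance to a moving comparator, combined with the non-expansiveness of a projection, appears in Zinkevich's analysis of online gradient descent \cite{zinkevich}. Bounding a queue by looking back to its last empty slot is standard \cite{cruz}. Offline benchmarks described by their backlog were used in adversarial routing \cite{awerbuch} and, for DPP, by Liang and Modiano \cite{liang}, who reduce that model to one with windows. We are not aware of an earlier proof of the lookahead guarantee based on the distance to the oracle's queues.

\subsection{Contributions}

Under the boundedness and utility assumptions of Sections \ref{sec-model} and \ref{sec-policy}, we do the following.
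\begin{itemize}
\item We prove a one-slot inequality for the distance between the DPP queues and the shadow queues of an arbitrary schedule (Lemma \ref{lem-drift}). It takes the same work as the ordinary one-slot drift bound, and no multi-slot bound is needed after it.

\item We deduce both parts of \cite[Theorem 1]{wiflix}: the utility bound when every frame is feasible, and the backlog bound under the slack condition used in its original proof (Theorem \ref{thm-main}). The only estimate involving frames is that a shadow queue never exceeds a constant times $T$, and this estimate does not involve the DPP policy. The last step, from auxiliary variables to video qualities, is the standard one of \cite{book} and is given in full.

\item We obtain from the same lemma a utility bound against any schedule whose request and virtual queues have finite average backlog (Corollary \ref{cor-main}). This benchmark needs neither frames nor a bound on its peak backlog.
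\end{itemize}

\section{System Model} \label{sec-model}

We recall the part of the model of \cite{wiflix} on which the theorem depends. Helper stations serve a finite set $\Uc$ of users in slots $t=0,1,2,\ldots$, and user $u$ streams the file $f_u$.

\subsection{Time-scales}

Once every $n$ slots, user $u$ requests a chunk at a level $m_u(t)\in\{1,\ldots,N_{f_u}\}$. The chunk has size $B_u(t)=B_{f_u}(m_u(t),t)$ and quality $D_u(t)=D_{f_u}(m_u(t),t)$. Both are zero in slots without a request. In every slot, the helpers choose a matrix of non-negative rates $[\mu_{hu}(t)]$ from a set $\Rc(\omega(t))$ determined by the topology state $\omega(t)$. We write $\mu_u(t)$ for the total rate offered to $u$ by the helpers that hold its file.

The sample path of $\omega(t)$, $B_f(\cdot,t)$ and $D_f(\cdot,t)$ is fixed and arbitrary. As in \cite{wiflix}, sizes and rates are uniformly bounded, and all values of $D_{f_u}$ lie in an interval $I_u=[D_u^{\min},D_u^{\max}]$.

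\subsection{Request Queue Dynamics}

Let $[x]^+=\max\{x,0\}$, applied componentwise to vectors. The outstanding bits of user $u$ form a request queue, with
\begin{equation} \label{eq-Q}
Q_u(t+1)=[Q_u(t)+B_u(t)-\mu_u(t)]^+ .
\end{equation}

\section{Problem Formulation and Streaming Policy} \label{sec-policy}

User $u$ has a concave, continuous, non-decreasing utility $\phi_u:I_u\to\mathbb{R}$. Set $\phi(\mathbf{x})=\sum_u\phi_u(x_u)$, and let $\phi_{\min}$ and $\phi_{\max}$ be the extreme values of $\phi$ on $\prod_u I_u$. For any sequence $x(t)$, write $\overline{x}(N)=\frac1N\sum_{t=0}^{N-1}x(t)$. The aim is to make $\phi(\overline{\Dm}(N))$ large in the long run while the average backlog stays finite. For this purpose, each user also chooses an auxiliary variable $\gamma_u(t)\in I_u$ and keeps a virtual queue
\begin{equation} \label{eq-Theta}
\Theta_u(t+1)=[\Theta_u(t)+\gamma_u(t)-D_u(t)]^+ .
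\end{equation}

An {\em action} in slot $t$ is an allowed choice of the levels, the rate matrix and $\gammav(t)$. Stacking all $2|\Uc|$ queues into $\Gm(t)$, we can write (\ref{eq-Q}) and (\ref{eq-Theta}) as
\begin{equation} \label{eq-G}
\Gm(t+1)=[\Gm(t)+\yv(t)]^+,\qquad
\yv(t)=\begin{bmatrix}\Bm(t)-\muv(t)\\ \gammav(t)-\Dm(t)\end{bmatrix},
\end{equation}
with any initial value $\Gm(0)\ge\zero$. By boundedness, there is a constant $\kappa$ such that $|y_i(t)|\le\kappa$ for every component $i$, every slot and every action. We use $\|\cdot\|$ for the Euclidean norm, and $\|\Gm(t)\|_1=\sum_u(Q_u(t)+\Theta_u(t))$ is the total backlog.

\subsection{The Drift-Plus-Penalty Policy}

Fix $V>0$. In slot $t$, the DPP policy of \cite{wiflix} takes an action that minimizes
\begin{equation} \label{eq-dpp}
\Gm^\transp(t)\yv(t)-V\phi(\gammav(t)).
\end{equation}
Equivalently, each level minimizes $Q_uB_u-\Theta_uD_u$, each $\gamma_u$ maximizes $V\phi_u(\gamma_u)-\Theta_u\gamma_u$, and the rates maximize $\sum_uQ_u\mu_u$. The definition presupposes that the minimum is attained. Ties may be broken in any way. From now on, $\Gm$, $\yv$, $\gammav$ and $\Dm$ refer to this policy.

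\subsection{The Drift-Plus-Penalty Expression}

A {\em reference schedule} is any sequence of actions for the given sample path, possibly chosen with knowledge of the future. We mark its quantities with a star. Given such a schedule and a number $\epsilon\in[0,\kappa]$, define the {\em shadow queues} by
\begin{equation} \label{eq-S}
\Sm(0)=\zero,\qquad \Sm(t+1)=[\Sm(t)+\zv(t)]^+,\qquad \zv(t)=\yv^*(t)+\epsilon\one .
\end{equation}
They are the queues that the reference schedule would produce with $\epsilon$ extra arrivals per queue and slot, and they exist only in the analysis. Our Lyapunov function is
\[
L(t)=\tfrac12\|\Gm(t)-\Sm(t)\|^2 .
\]

\begin{lemma} \label{lem-drift}
For every reference schedule, every $\epsilon\in[0,\kappa]$ and every slot $t$,
\begin{equation} \label{eq-drift}
L(t+1)-L(t)+\epsilon\|\Gm(t)\|_1+V\big[\phi(\gammav^*(t))-\phi(\gammav(t))\big]
\le 9|\Uc|\kappa^2+3\kappa\|\Sm(t)\|_1 .
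\end{equation}
\end{lemma}

\begin{IEEEproof}
Omit the argument $t$ and let $\deltav=\yv-\zv$. Since $|[a]^+-[b]^+|\le|a-b|$ for real $a$ and $b$,
\[
L(t+1)\le\tfrac12\|\Gm-\Sm+\deltav\|^2
=L(t)+\Gm^\transp\deltav+\tfrac12\|\deltav\|^2-\Sm^\transp\deltav .
\]
Each of the $2|\Uc|$ components of $\deltav$ has magnitude at most $3\kappa$, so the last two terms add up to at most the right side of (\ref{eq-drift}). The reference action is a candidate in the minimization of (\ref{eq-dpp}), so
\[
\Gm^\transp\deltav=\Gm^\transp(\yv-\yv^*)-\epsilon\|\Gm\|_1
\le V\big[\phi(\gammav)-\phi(\gammav^*)\big]-\epsilon\|\Gm\|_1 .
\]
Substituting gives (\ref{eq-drift}).
\end{IEEEproof}

\section{Policy Performance} \label{sec-performance}

Fix an integer $T\ge1$, and let $\mathcal{T}_j=\{jT,\ldots,(j+1)T-1\}$ be the $j$-th frame. The oracle with $T$-slot lookahead chooses the levels and rates in this frame so as to
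\begin{equation} \label{eq-oracle}
\text{maximize}\quad \phi\Big(\frac1T\sum_{t\in\mathcal{T}_j}\Dm^*(t)\Big)
\qquad\text{subject to}\quad \sum_{t\in\mathcal{T}_j}\big[\Bm^*(t)-\muv^*(t)\big]\le\zero .
\end{equation}
Let $\phi_j^{\rm opt}$ be the optimal value. We say that a reference schedule has {\em slack} $\epsilon\ge0$ if
\begin{equation} \label{eq-slack}
\sum_{t\in\mathcal{T}_j}\big[\yv^*(t)+\epsilon\one\big]\le\zero\qquad\text{for all } j\ge0 .
\end{equation}
This forces $\epsilon\le\kappa$. With $\Kc=21|\Uc|\kappa^2$, the main theorem of \cite{wiflix} reads as follows.

\begin{thm} \label{thm-main}
Under the assumptions of Sections \ref{sec-model} and \ref{sec-policy}, the DPP policy has the following properties on every sample path and for all $V>0$ and $T\ge1$.

(a) If (\ref{eq-oracle}) is feasible for every $j$, then
\begin{equation} \label{eq-utility}
\liminf_{F\to\infty}\Bigg[\sum_{u\in\Uc}\phi_u\big(\overline{D}_u(FT)\big)-\frac1F\sum_{j=0}^{F-1}\phi_j^{\rm opt}\Bigg]\ge-\frac{\Kc T}{V}.
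\end{equation}

(b) If some reference schedule has slack $\epsilon>0$, then
\begin{equation} \label{eq-backlog}
\limsup_{N\to\infty}\frac1N\sum_{t=0}^{N-1}\sum_{u\in\Uc}\big(Q_u(t)+\Theta_u(t)\big)
\le\frac{\Kc T+V(\phi_{\max}-\phi_{\min})}{\epsilon}.
\end{equation}
\end{thm}

\begin{IEEEproof}
The proof is given in Appendix \ref{app-proof}.
\end{IEEEproof}

When the limits written in \cite[Theorem 1]{wiflix} exist, (\ref{eq-utility}) and (\ref{eq-backlog}) are its $O(1/V)$ and $O(V)$ statements.\footnote{The time averages in \cite{wiflix} are defined with an expectation, which has no effect once the sample path and the tie-breaking are fixed. The error terms in our proof depend on neither, so one may also average the finite-horizon bounds and apply Jensen's inequality.} Our bounds also have the same order in $T$, $V$, $\epsilon$, $\kappa$ and $|\Uc|$ as the explicit ones in the appendix of \cite{wiflix}. The numerical factor in $\Kc$, which we have not optimized, is larger than the one required there.

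Lemma \ref{lem-drift} makes no reference to frames, so it also gives the following.

\begin{cor} \label{cor-main}
Under the assumptions of Sections \ref{sec-model} and \ref{sec-policy}, take any reference schedule, and let $\Gm^*(t)$ be the vector of its own request and virtual queues, started empty. If $b=\limsup_{N\to\infty}\frac1N\sum_{t=0}^{N-1}\|\Gm^*(t)\|_1$ is finite, then the DPP policy satisfies
\begin{equation} \label{eq-cor}
\liminf_{N\to\infty}\Bigg[\phi\big(\overline{\Dm}(N)\big)-\frac1N\sum_{t=0}^{N-1}\phi(\gammav^*(t))\Bigg]
\ge-\frac{9|\Uc|\kappa^2+3\kappa b}{V}.
\end{equation}
\end{cor}

\begin{IEEEproof}
The proof is given in Appendix \ref{app-proof}.
\end{IEEEproof}

The remarks below concern the hypotheses and are not used in the proofs.

\begin{remark}
Positive slack is not listed in the statement of \cite[Theorem 1]{wiflix}, but its proof uses a schedule that satisfies (\ref{eq-slack}) with $\epsilon>0$ and strict inequality. Feasibility alone does not imply (b). Take one user, $I_u=[0,1]$, $\phi_u(x)=\sqrt{x}$, and chunks whose size and quality are always zero. Every frame is feasible, but $\Theta_u$ grows by $\min\{1,V^2/(4\Theta_u(t)^2)\}$ in slot $t$ and therefore tends to infinity.
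\end{remark}

\begin{remark}
The policy does not depend on $T$, so (a) and (b) may be applied with different frame lengths. This makes the slack easy to verify. Suppose, as in \cite{wiflix}, that a level of zero size and zero quality is always available, and that any one user can be served at rate at least $C_{\min}>0$ in any slot. Suppose also that every chunk has a level of quality at least $d>0$, which excludes the example above. Let $B_{\max}$ bound the chunk sizes, and let $T$ be a multiple of $n|\Uc|$ with $TC_{\min}\ge2|\Uc|B_{\max}$. Serve the users in turn, and let each request one chunk per frame at quality at least $d$ and the others at the zero level. With $\gamma_u^*(t)=D_u^{\min}\le0$, this schedule has slack $\min\{C_{\min}/(2|\Uc|),\,d/T\}$.
\end{remark}

\begin{remark}
Like the proof in \cite{wiflix}, ours needs $\phi_{\min}$ to be finite. For $\phi_u=\log$ and non-negative qualities, one can restrict $\gamma_u$ to $I_u=[a_u,D_u^{\max}]$ with $a_u>0$, although $D_u(t)$ may then leave $I_u$. Part (b) is unaffected. Part (a) still holds if the oracle's frame averages lie in $I_u$: in the last step of its proof, use the uniform continuity of $\log$ on $[a_u/2,D_u^{\max}]$.
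\end{remark}

\appendices

\section{Proof of Theorem \ref{thm-main} and of Corollary \ref{cor-main}} \label{app-proof}

Consider a reference schedule with slack $\epsilon\ge0$. Its shadow queues satisfy
\begin{equation} \label{eq-shadow}
S_i(t)\le2\kappa T\qquad\text{for all } i \text{ and } t .
\end{equation}
Indeed, if $s\le t$ is the last slot with $S_i(s)=0$, then $S_i(t)=\sum_{\tau=s}^{t-1}z_i(\tau)$. Round $s$ and $t$ to the nearest multiples of $T$, with ties rounded down. This adds or removes at most $T$ terms, each of magnitude at most $2\kappa$. The result is a sum over whole frames, possibly none, and is non-positive by (\ref{eq-slack}).

By (\ref{eq-shadow}), the right side of (\ref{eq-drift}) is at most $9|\Uc|\kappa^2+12|\Uc|\kappa^2T\le\Kc T$. Summing (\ref{eq-drift}) over $t=0,\ldots,N-1$ gives
\begin{equation} \label{eq-master}
\boxed{\,L(N)+\epsilon\sum_{t=0}^{N-1}\|\Gm(t)\|_1
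\le L(0)+\Kc TN+V\sum_{t=0}^{N-1}\big[\phi(\gammav(t))-\phi(\gammav^*(t))\big]\,}
\end{equation}
where $L(0)=\frac12\|\Gm(0)\|^2$. Each bracket on the right is at most $\phi_{\max}-\phi_{\min}$.

\medskip\noindent{\em Backlog.}
Use the schedule with slack $\epsilon>0$. Drop $L(N)\ge0$ from (\ref{eq-master}), divide by $\epsilon N$, and let $N\to\infty$. This is (\ref{eq-backlog}).

\medskip\noindent{\em Utility.}
In each frame, let the reference schedule follow an optimal solution of (\ref{eq-oracle}), and let $\gammav^*(t)$ be the average of $\Dm^*$ over that frame.\footnote{If the optimum is only a supremum, use solutions within $\eta$ of it and let $\eta\downarrow0$ at the end.} This schedule has slack $0$, and $\phi(\gammav^*(t))=\phi_j^{\rm opt}$ for $t\in\mathcal{T}_j$. For $N=FT$, Jensen's inequality and (\ref{eq-master}) give
\begin{equation} \label{eq-gamma}
\phi\big(\overline{\gammav}(N)\big)\ge\frac1N\sum_{t=0}^{N-1}\phi(\gammav(t))
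\ge\frac1F\sum_{j=0}^{F-1}\phi_j^{\rm opt}-\frac{\Kc T}{V}-\frac{L(0)}{VN}.
\end{equation}
For fixed $V$ and $T$, (\ref{eq-master}) also shows that $L(N)=O(N)$. Hence $\Theta_u(N)\le2\kappa T+\sqrt{2L(N)}=O(\sqrt N)$ by (\ref{eq-shadow}). Summing $\gamma_u(t)-D_u(t)\le\Theta_u(t+1)-\Theta_u(t)$ then gives $\overline{\gamma}_u(N)\le\overline{D}_u(N)+O(1/\sqrt N)$. Since each $\phi_u$ is non-decreasing and uniformly continuous on $I_u$,
\begin{equation} \label{eq-transfer}
\phi\big(\overline{\Dm}(N)\big)\ge\phi\big(\overline{\gammav}(N)\big)-o(1).
\end{equation}
Together, (\ref{eq-gamma}) and (\ref{eq-transfer}) give (\ref{eq-utility}). This proves Theorem \ref{thm-main}. \hfill$\blacksquare$

\medskip\noindent{\em Corollary.}
Apply Lemma \ref{lem-drift} with $\epsilon=0$, so that $\Sm=\Gm^*$. Summing over $t$ gives (\ref{eq-master}) with $\Kc TN$ replaced by $(9|\Uc|\kappa^2+3\kappa b)N+o(N)$. In particular, $L(N)=O(N)$. Moreover,
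\[
\|\Gm^*(t+1)\|^2\le\|\Gm^*(t)+\yv^*(t)\|^2\le\|\Gm^*(t)\|^2+2\kappa\|\Gm^*(t)\|_1+2|\Uc|\kappa^2 ,
\]
and summing this shows that $\|\Gm^*(N)\|^2=O(N)$, because $b$ is finite. Thus $\Theta_u(N)\le\|\Gm^*(N)\|+\sqrt{2L(N)}=O(\sqrt N)$, and (\ref{eq-transfer}) follows as before. Combining it with Jensen's inequality and the modified (\ref{eq-master}) gives (\ref{eq-cor}). \hfill$\blacksquare$

\end{document}
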